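# Adversarially Robust Imitation Learning without an RL Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract:** An attacker who corrupts the inputs of an imitation policy can steer it into states that training never covered. Adversarially Robust Imitation Learning (ARIL) counters this by training an adversary with reinforcement learning (RL). Its worst-case loss is asymptotically at most $\epsilon_{rl}+\epsilon_e$, where $\epsilon_{rl}$ is the error of an assumed RL solver and $\epsilon_e$ is the expert's sensitivity to attacks. We remove the solver and the term $\epsilon_{rl}$, for all sensory attacks and for physical attacks on noisy dynamics. Our method uses one batch of noise-injected demonstrations and has finite-sample guarantees. Against sensory attacks, the exponent of its sample complexity is optimal, even among fully interactive learners. For $D$-dimensional actions, squared loss, horizon $H$ and $n$ episodes, the minimax loss in the small-loss regime is $(1+o(1))\,\epsilon_e/(1-n^{-2/(DH)})$.

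**Keywords:** Imitation Learning, Adversarial Learning, Sample Complexity

## 1 Introduction

In sequential decision making, a perturbed input changes both the current action and the states that follow. An attack that is harmless at each step can therefore lead the agent to a place where it fails.

Wang *et al.* [1] address this with ARIL, which alternates between no-regret imitation and an adversary trained by RL. Their main theorem assumes a realizable expert, an expert whose action changes by at most $\epsilon_e$ under attack, and an $\epsilon_{rl}$-optimal adversary in every round. It bounds the worst-case loss of some iterate by $\epsilon_{rl}+\epsilon_e$ as the number of rounds tends to infinity. The last assumption requires global policy optimization in an unknown environment, and the theorem does not count the episodes this takes. It thus leaves open how much robustness can be obtained from data.

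In this work, we answer that question by viewing the agent as a channel through which the attacker sends signals to the environment. Noise on the agent's actions limits the channel to $C$ nats per episode. We show that about $e^{C}$ suitably noisy demonstrations then cover what the attacker can reach. It is enough to attack recorded trajectories, which involves no dynamics. Conversely, no learner can succeed with substantially fewer episodes.

We make four contributions. (1) We improve the limit $\epsilon_{rl}+\epsilon_e$ to $\epsilon_e$ without an RL solver, and give finite-sample bounds (Theorem 4.1). (2) When the noisy expert mixes fast enough, we obtain a horizon-independent multiple of $\epsilon_e$ from polynomially many episodes (Theorem 4.2). (3) For sensory attacks, we prove lower bounds with the same exponent $C$ for continuous and discrete actions, and obtain the minimax loss with its leading constant for continuous actions (Theorem 5.1, Corollary 5.2). (4) For physical attacks, we show that our condition on the dynamics cannot be dropped (Proposition 5.3).

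## 2 Related Work

**Adversarial Attack** Adversarial training [2] attacks a fixed dataset. Montasser *et al.* [3] combine such attacks with mistake-bounded online learners, and Section 4.2 uses their idea. Hanneke and Shaeiri [4] show that robustness has no extra distribution-free statistical cost in binary classification. Our lower bound shows that the cost can be exponential in closed loop.

Kumar *et al.* [5] and Wu *et al.* [6] certify the return of a given policy by adding noise to its observations. The adaptive change of measure in [5] is the closest precursor of our upper bound. Its certificate is tight for smoothed policies, but it does not bound the loss caused by smoothing or compare smoothing with other defenses.

**Robust Imitation Learning** ARIL builds on DAgger [7]. Injecting noise into demonstrations is due to DART [8], and Zhang *et al.* [9] analyze it under smoothness and stability assumptions. Block *et al.* [10] add noise in both training and deployment. Foster *et al.* [11] give sharp rates for behavior cloning. None of these analyses has a test-time attacker. Wu *et al.* [12] certify cloned policies through Lipschitz constants. Goel *et al.* [13] handle arbitrary dynamics shift using test trajectories and a policy that may stop. We know of no earlier matching bounds for the objective of [1].

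**Information Theory** Our change of measure uses Rényi composition [14] with a stopping rule, as in [15]. The exponent $C$ and the test in our lower bound come from random coding for arbitrarily varying channels [16, 17]. In our reduction the learner plays the jammer.

## 3 Preliminaries

We consider an MDP with horizon $H$, unknown transition kernel $P$, and states $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$ layered by time. The expert $\pi^e$ is deterministic. The policy class $\Pi$ and attack class $\mathcal F$ are known, as in [1]. Logarithms are natural, and suprema are assumed measurable.

The loss is $\ell(a,y)=\rho(a-y)$, in one of two cases:

- *Continuous:* $\mathcal A=\mathbb R^D$ and $\rho(z)=\|z\|^2$.
- *Discrete:* $\mathcal A=\mathbb Z_A$ with $A\ge2$, and $\rho(z)=\mathbf 1[z\neq0]$.

### 3.1 Sensory Attack vs Physical Attack

An attack $f\in\mathcal F$ turns $s_h$ into $o_h\sim f(s_h)$ in $\mathcal S_h$, and the agent plays $a_h\sim\pi(o_h)$. The next state has law $P(\cdot|s_h,a_h)$ under a *sensory* attack and $P(\cdot|o_h,a_h)$ under a *physical* attack. The objective of [1] is

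$$R(\pi)=\sup_{f\in\mathcal F}\mathcal L(\pi,f),\qquad \mathcal L(\pi,f)=\mathbb E\Big[\frac1H\sum_{h=1}^H\ell(a_h,\pi^e(s_h))\Big].$$

For sensory attacks we assume nothing about $P$, and set $k_h=0$ and $\Gamma=0$. For physical attacks we use the Rényi divergence $D_{1+t}(\mu\|\mu')=t^{-1}\log\mathbb E_{\mu'}[(d\mu/d\mu')^{1+t}]$.

**Assumption 1 (physical attacks only).** There are numbers $k_1,\dots,k_{H-1}$ with finite sum $\Gamma$ such that

$$D_{1+t}\big(P(\cdot|o,a)\,\|\,P(\cdot|s,a)\big)\le(1+t)k_h$$

for all $t>0$, all $a$, all $s\in\mathcal S_h$, and all $o$ that an attack can produce from $s$.

For example, if $P(\cdot|s,a)=\mathcal N(\phi(s,a),\sigma^2I)$, one can take $k_h=\sup\|\phi(o,a)-\phi(s,a)\|^2/(2\sigma^2)$.

### 3.2 Expert Robustness

For a state trajectory $\tau=(s_1,\dots,s_H)$, define the *replay loss*

$$r(\pi,f;\tau)=\frac1H\sum_{h=1}^H\mathbb E_{o\sim f(s_h),\,a\sim\pi(o)}\,\ell(a,\pi^e(s_h)).$$

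The states are held fixed, so $r$ does not involve $P$. We normalize so that $r\le1$ for the policies in $\Pi$ and for the iterates of the online learner below.

**Assumption 2.** Some $\pi^\star\in\Pi$ has $r(\pi^\star,f;\tau)\le\epsilon_e$ for every $f\in\mathcal F$ and every trajectory $\tau$ of the MDP.

We say that it holds *pointwise* if every summand of $r(\pi^\star,f;\tau)$ is at most $\epsilon_e$. The realizability and robust-expert assumptions of [1] give the pointwise form with $\pi^\star=\pi^e$. Assumption 2 is weaker. It does not need $\pi^e\in\Pi$, and it lets the attacker spend a total budget on chosen steps, as in [5, 18].

## 4 Robust Imitation Learning by Replay

### 4.1 Choose the noise

For a level $x>0$, with $x<1-1/A$ in the discrete case, let $\nu_x$ be the following noise law. It has mean loss $x$ and entropy $\mathrm{Ent}(x)$.

| | Continuous | Discrete |
|---|---|---|
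| $\nu_x$ | $\mathcal N(0,\frac xD I)$ | mass $1-x$ at $0$, $\frac{x}{A-1}$ at each other action |
| $\mathrm{Ent}(x)$ | $\frac D2\log\frac{2\pi e x}{D}$ | $x\log\frac{A-1}{x}+(1-x)\log\frac1{1-x}$ |
| $\beta_x$ | $\frac{D}{2x}$ | $\log\frac{(A-1)(1-x)}{x}$ |
| $\theta_x$ | $1$ | $1-\frac{Ax}{A-1}$ |

Direct calculation gives

$$-\log\nu_x(z)=\mathrm{Ent}(x)+\beta_x(\rho(z)-x),\qquad \mathbb E_{Z\sim\nu_x}\rho(v+Z)=x+\theta_x\rho(v).\tag{1}$$

Fix a threshold $\epsilon\ge\epsilon_e$ and a target level $\lambda>\epsilon$. Define

$$q=\frac{\lambda-\epsilon}{\theta_\epsilon},\qquad c=\mathrm{Ent}(\lambda)-\mathrm{Ent}(q),\qquad C=Hc.$$

Then $0<q\le\lambda$ and, with $\nu_0$ the point mass at $0$,

$$\lambda=\epsilon+\theta_\epsilon q=q+\theta_q\epsilon,\qquad \nu_\epsilon*\nu_q=\nu_\lambda.\tag{2}$$

In the continuous case, $C=\frac{DH}2\log\frac{\lambda}{\lambda-\epsilon}$. Set $b=0$ in the continuous case and $b=\log(A/\lambda)$ in the discrete case.

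Demonstrations use noise $\nu_\lambda$, while the deployed policy uses the smaller noise $\nu_q$. By (2), the difference leaves room for the action error caused by the attack.

### 4.2 Update π with fixed trajectories

Say that $\tau$ *breaks* a policy $g$ if $r(g,f;\tau)>\epsilon$ for some $f\in\mathcal F$. Given demonstrations $\tau_1,\dots,\tau_n$, we choose $g$ in either of two ways. Each has a complexity parameter $d$.

*Finite class.* Take any $g\in\Pi$ that no $\tau_i$ breaks. One exists by Assumption 2. Set $d=1+\log|\Pi|$.

*No-regret learner.* As in [1], suppose that an online learner has regret at most $\mathrm{Reg}(T)=o(T)$ against $\Pi$ on imitation losses, here the losses $r(\cdot,f;\tau)$. Take $\epsilon>\epsilon_e$ and scan the demonstrations in order. Whenever $\tau_i$ breaks the current policy, give the learner the loss $r(\cdot,f;\tau_i)$ for a witness $f$. Let $g$ be the policy held just before a uniformly random index. Set $d=1+\max\{T\ge0:\mathrm{Reg}(T)\ge(\epsilon-\epsilon_e)T\}$, which is finite.

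In the continuous case, we replace a stochastic $g$ by its mean action. By convexity this increases no replay loss.

### 4.3 Algorithm

> **Algorithm 1** Replay-ARIL
>
> **Input:** $\Pi$, $\mathcal F$, threshold $\epsilon$, target $\lambda$, number of episodes $n$
>
> 1. Run $n$ unattacked episodes with $a_h=\pi^e(s_h)+\xi_h$, for independent $\xi_h\sim\nu_\lambda$. Record the states and the labels $\pi^e(s_h)$.
> 2. Compute $g$ as in Section 4.2.
> 3. Return $\hat\pi(o)=g(o)+Z$, with fresh $Z\sim\nu_q$ at each step.

The search for a witness is the static problem of ordinary adversarial training. It may be computationally hard, but it needs no further episodes or labels.

### 4.4 Analysis

Expectations below are over training.

**Theorem 4.1.** *Let Assumption 2 hold, together with Assumption 1 if the attacks are physical. Let $n>d$.*

*(a) For arbitrary stochastic attacks,*

$$\mathbb E R(\hat\pi)\le\lambda+\frac{C+\Gamma+\log2}{\log(n/d)}.$$

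*In particular, if $\epsilon$ and $\lambda$ decrease to $\epsilon_e$ slowly enough, then $\limsup_{n\to\infty}\mathbb ER(\hat\pi)\le\epsilon_e$.*

*(b) Suppose that the actions are discrete or the attacks are deterministic. Then for every $t>0$,*

$$\mathbb E R(\hat\pi)\le\lambda+(d/n)^{t/(1+t)}\exp\big(t(e^{tb}C+\Gamma)\big).\tag{3}$$

*In the continuous case, if $\log(n/d)\ge C+\Gamma$, this gives*

$$\mathbb E R(\hat\pi)\le\lambda+\exp\Big(-\big(\sqrt{\log(n/d)}-\sqrt{C+\Gamma}\big)^2\Big).\tag{4}$$

Part (a) is the guarantee of [1] without $\epsilon_{rl}$. Part (b) extends by linearity to mixtures of attacks in $\mathcal F$, such as clipped random perturbations.

The limit in (a) also holds for the unsquared distance. It holds as well when the expert is robust only on average, provided the expert can be evaluated at attacked states. Appendix A.1 proves both variants.

If the noisy expert forgets its past, only the recent part of an attack matters.

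**Theorem 4.2.** *In the setting of Theorem 4.1(b), let $\Pi$ be finite and let Assumption 2 hold pointwise. Let $\tau$ break $g$ whenever a single summand of some $r(g,f;\tau)$ exceeds $\epsilon$. Suppose that, in the chain of Step 1, the laws of $s_{h+j}$ from any two states in $\mathcal S_h$ are within total variation $Me^{-\kappa j}$, for all $h,j$. If $t>0$ satisfies*

$$\mu:=(1+t)\big(e^{tb}c+\max_hk_h\big)<\kappa,$$

*then*

$$\mathbb ER(\hat\pi)\le\lambda+H\Big[(1+M)e^{\mu}(d/n)^{1-\mu/\kappa}\Big]^{t/(1+t)}.$$

For continuous actions and sensory attacks, such a $t$ exists whenever $\lambda>\epsilon/(1-e^{-2\kappa/D})$, where $\kappa$ is the mixing rate at noise level $\lambda$. This threshold does not involve $H$.

## 5 Lower Bounds

We now allow a much stronger learner. It runs $n$ adaptively chosen episodes with any actions and any attacks from $\mathcal F$. It sees the true states, and the expert's labels at those states and at all their perturbations. It may make $n'$ further expert queries at arbitrary states. Its output may be randomized and history-dependent.

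This model includes ARIL with any rollout-based RL solver, once the solver's episodes are counted.

### 5.1 Lower Bound with Sensory Attack

**Theorem 5.1.** *Let $0<\gamma\le1/10$ and $0<\epsilon<\lambda\le\gamma/4$. Suppose that*

$$\min\{H,\;C/(1+b)\}\ge8\gamma^{-3},\qquad n\le\gamma e^{(1-4\gamma)C}.$$

*(a) For either action space and every learner, there is an instance on which $\mathbb ER(\hat\pi)\ge(1-8\gamma)\lambda$. The instance has deterministic sensory attacks and $|\Pi|\le2+n'/\gamma$. It satisfies Assumption 2 with $\pi^\star=\pi^e$ and $\epsilon_e=\epsilon$.*

*(b) In the continuous case, if the hypotheses hold with $C_0=DH\epsilon/(2\lambda)$ in place of $C$, the instance can be chosen to satisfy Assumption 2 pointwise.*

When $n'=0$, two policies suffice. The difficulty thus comes from the attack, even with the smallest nontrivial class and unlimited adaptivity.

Let $R^*(n)$ be the minimax value of $\mathbb ER(\hat\pi)$ over instances that have deterministic sensory attacks, satisfy Assumption 2 with $\epsilon_e=\epsilon>0$, and have $1+\log|\Pi|\le d$.

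**Corollary 5.2.** *Let the parameters vary along a sequence with $H\to\infty$, $d\ge2$ and $n'=o(e^d)$.*

*(a) Suppose that $\epsilon<\lambda\to0$ and $\log d+(1+b)\log(1/\lambda)=o(C)$. For either action space and each fixed $\gamma\in(0,1/10]$, eventually*

$$R^*\big(\lceil e^{(1+2\gamma)C}\rceil\big)\le(1+\gamma)\lambda,\qquad R^*\big(\lfloor e^{(1-5\gamma)C}\rfloor\big)\ge(1-8\gamma)\lambda.$$

*(b) In the continuous case, put $\lambda_n=\epsilon/(1-n^{-2/(DH)})$. If $\lambda_n\to0$ and $\log(d/\lambda_n)=o(\log n)$, then*

$$R^*(n)=(1+o(1))\,\frac{\epsilon_e}{1-n^{-2/(DH)}}.$$

*If also $\log n=o(DH)$, this equals $(1+o(1))\,\epsilon_eDH/(2\log n)$, and it remains the minimax value under the pointwise assumption.*

Algorithm 1 attains these values. In the discrete case, suppose the attacker can fool the expert on $k=\epsilon H$ steps and $\epsilon=o(\lambda)$. The critical number of episodes in (a) is then $e^C=(A/\lambda)^{(1+o(1))k}$.

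### 5.2 Lower Bound with Physical Attack

**Proposition 5.3.** *Let $H\ge4$, $\Gamma>0$ and $n\le e^\Gamma/8$. For every learner there is an instance with physical attacks on which $\mathbb ER(\hat\pi)\ge3/64$. It has $\pi^e\in\Pi$, $\epsilon_e=0$ and $|\Pi|\le2+8n'$, and satisfies Assumption 1 with this $\Gamma$.*

When $\epsilon_e=0$, we can take $C=0$, and (3) reaches any fixed loss with $d\,e^{\Gamma+O(1+\sqrt\Gamma)}$ episodes. So the exponent $\Gamma$ is sharp. Without a restriction on the dynamics, no finite number of episodes suffices against physical attacks.

## 6 Conclusion

The guarantee of ARIL can be obtained without an RL adversary or its error term, for sensory attacks and for physical attacks on noisy dynamics. Against sensory attacks, one batch of noisy demonstrations attains the optimal exponent.

Two cases remain open. For physical attacks, we have not shown that $C+\Gamma$ is optimal when both terms are positive. Under the pointwise assumption, we have proved the sharp constant only for continuous actions with $\log n=o(DH)$.

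## A Proof of Theorem 4.1

Let $p(g)$ be the probability that a fresh demonstration breaks $g$.

**Lemma A.1.** $\mathbb E\,p(g)\le d/n$.

*Proof.* For a finite class, a union bound gives $\Pr(p(g)>x)\le\min\{1,|\Pi|e^{-nx}\}$. Integrate over $x\ge0$.

For the online learner, each update costs the learner more than $\epsilon$ and costs $\pi^\star$ at most $\epsilon_e$. After $T$ updates, therefore, $\mathrm{Reg}(T)\ge(\epsilon-\epsilon_e)T$, so $T\le d$. The policy $g_i$ held before $\tau_i$ is independent of $\tau_i$. Hence $\sum_i\mathbb E\,p(g_i)$ is the expected number of updates, which is at most $d$. □

Define $K(x)=c+\beta_\lambda\theta_q(x-\epsilon)$. By (1) and (2),

$$\mathrm{KL}\big(\nu_q(\cdot-u)\,\|\,\nu_\lambda\big)=K(\rho(u)).\tag{5}$$

Thus $K$ is affine and increasing, with $K(0)\ge0$ and $K(\epsilon)=c$.

**Lemma A.2.** *Let $\xi\sim\nu_\lambda$ and $w=\nu_q(\xi-u)/\nu_\lambda(\xi)$. Let $u$ be fixed in the continuous case, and independent of $\xi$ in the discrete case. For $t>0$,*

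$$\mathbb E\,w^{1+t}\le\exp\big(t(1+t)e^{tb}K(\mathbb E\rho(u))\big).$$

*Proof.* In the discrete case, $w\le e^b$. On $(0,e^b]$ we have

$$w^{1+t}-1-(1+t)(w-1)\le t(1+t)e^{tb}(w\log w-w+1).$$

Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives are ordered. Take expectations, and use $\mathbb Ew=1$, (5) and $1+y\le e^y$.

In the continuous case, $\mathbb Ew^{1+t}=\mathbb Ee^{tI}$, where $I$ is $\log w$ evaluated at $\xi=u+\sqrt{q/D}\,G$ and $G$ is standard Gaussian. With $\alpha=\epsilon/\lambda$ and $v=\sqrt{Dq}\,u/\lambda$,

$$I=K(\rho(u))+\langle v,G\rangle-\tfrac\alpha2(\|G\|^2-D).$$

A Gaussian integral and the inequality $y-\log(1+y)\le y^2/2$ for $y\ge0$ give

$$\log\mathbb Ee^{t(I-\mathbb EI)}=\frac D2\big(t\alpha-\log(1+t\alpha)\big)+\frac{t^2\|v\|^2}{2(1+t\alpha)}\le t^2\Big(\frac{D\alpha^2}4+\frac{\|v\|^2}2\Big).$$

The last bracket is at most $\frac D2(-\log(1-\alpha)-\alpha)+\frac{D\|u\|^2}{2\lambda}=K(\rho(u))$. □

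Fix $g$ and $f$. We define two processes. In both, $o_h\sim f(s_h)$, $u_h=g(o_h)-\pi^e(s_h)$ with $g(o_h)$ sampled if $g$ is stochastic, and $a_h=\pi^e(s_h)+\xi_h$.

- Under $\mathbb P$, $\xi_h-u_h\sim\nu_q$ and the transition is the attacked one. This is the deployment of $\hat\pi$ against $f$.
- Under $\mathbb Q$, $\xi_h\sim\nu_\lambda$ and $s_{h+1}\sim P(\cdot|s_h,a_h)$. The states form a demonstration.

Write $x_h=\mathbb E[\rho(u_h)\mid s_h]$. This is the same function of $s_h$ in both processes.

**Lemma A.3.** *Start both processes at step $h_0$ from the same law. Let $T\le H$ be a stopping time for the states, and let the event $E$ be determined by the states up to $s_T$. Suppose that always*

$$\sum_{h_0\le h<T}K(x_h)\le C',\qquad\sum_{h_0\le h<T}k_h\le\Gamma'.$$

*Then, for every $N>1$,*

$$\mathbb P(E)\log N\le C'+\Gamma'+\log(1+N\mathbb Q(E)).\tag{6}$$

*In the setting of Theorem 4.1(b), for every $t>0$,*

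$$\mathbb P(E)\le\mathbb Q(E)^{t/(1+t)}\exp\big(t(e^{tb}C'+\Gamma')\big).\tag{7}$$

*Proof.* Let $\mathbb P'$ follow $\mathbb P$ until $s_T$ is drawn and follow $\mathbb Q$ afterwards. Then $\mathbb P'(E)=\mathbb P(E)$, and $d\mathbb P'/d\mathbb Q=\prod_{h_0\le h<T}W_h$, where

$$W_h=\frac{\nu_q(\xi_h-u_h)}{\nu_\lambda(\xi_h)}\cdot\frac{dP(\cdot|o_h,a_h)}{dP(\cdot|s_h,a_h)}(s_{h+1}).$$

The second factor is omitted for sensory attacks.

Letting $t\downarrow0$ in Assumption 1 bounds the KL divergence of each transition by $k_h$. The chain rule and (5) then give $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le C'+\Gamma'$. The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb P'}\varphi\le\mathrm{KL}(\mathbb P'\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^\varphi$. Taking $\varphi=\mathbf 1_E\log N$ proves (6).

For (7), put $B_h=t(1+t)(e^{tb}K(x_h)+k_h)$. Integrate first over $s_{h+1}$ using Assumption 1, and then apply Lemma A.2. This gives

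$$\mathbb E_{\mathbb Q}[W_h^{1+t}\mid\text{history up to }s_h]\le e^{B_h}.$$

That history determines both $B_h$ and the event $\{h<T\}$. Iterated conditioning yields $\mathbb E_{\mathbb Q}\prod_{h_0\le h<T}W_h^{1+t}e^{-B_h}\le1$. Hence

$$\mathbb E_{\mathbb Q}\big[(d\mathbb P'/d\mathbb Q)^{1+t}\big]\le\exp\big(t(1+t)(e^{tb}C'+\Gamma')\big),$$

and Hölder's inequality proves (7). □

*Proof of Theorem 4.1.* Let $T$ be the first $h$ with $x_1+\dots+x_h>H\epsilon$, or $H$ if there is none. The event $E=\{r(g,f;\tau)>\epsilon\}$ is determined by $s_1,\dots,s_T$, and $\mathbb Q(E)\le p(g)$. Since $\sum_{h<T}x_h\le H\epsilon$ and $K(0)\ge0$,

$$\sum_{h<T}K(x_h)\le HK(0)+\beta_\lambda\theta_qH\epsilon=C.$$

So Lemma A.3 applies with $C'=C$ and $\Gamma'=\Gamma$. Moreover, (1), (2) and $r\le1$ give

$$\mathcal L(\hat\pi,f)=q+\theta_q\,\mathbb E_{\mathbb P}\,r(g,f;\tau)\le\lambda+\mathbb P(E).\tag{8}$$

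Bound $\mathbb P(E)$ by (6) with $N=n/d$, or by (7), and replace $\mathbb Q(E)$ by $p(g)$. The resulting bounds do not depend on $f$, and are increasing and concave in $p(g)$. Take the supremum over $f$, then apply Jensen's inequality and Lemma A.1. This proves the bound in (a) and the bound (3).

For fixed $\epsilon$ and $\lambda$, the remainder in (a) tends to zero. A diagonal choice of these parameters gives the limit. In the discrete case with $\epsilon_e\ge1-1/A$, where no target level is admissible, the uniform policy already has loss at most $\epsilon_e$.

For (4), take $1+t=\sqrt{\log(n/d)/(C+\Gamma)}$, passing to a limit in the boundary cases. □

### A.1 Two variants of the limit

Fix a small $\eta>0$, use the online learner, and use the noise $\nu_\eta$ in both training and deployment. Then (5) holds with $K(x)=\beta_\eta\theta_\eta x$. Since $r\le1$, inequality (6) applies to any event on the states, with $T=H$ and $C'=HK(1)$.

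Consider any definition of breaking under which the number of updates is bounded independently of $n$. The proof above shows that the probability that the deployed trajectory breaks $g$, maximized over $f$, tends to zero in expectation.

*Unsquared distance.* Suppose that the distances between predicted and expert actions are at most $1$. Define breaking by the distance version of $r$, with threshold $\epsilon_e+\eta$. The number of updates is bounded as in Lemma A.1. Deployment noise adds at most $\sqrt\eta$ to the loss, so the limit is at most $\epsilon_e+\eta+\sqrt\eta$.

*Average robustness.* Suppose that $\pi^e\in\Pi$ and only that $\mathbb E_{\tau\sim\pi\circ f}\,r(\pi^e,f;\tau)\le\epsilon_e$ for all policies $\pi$ and attacks $f$. Let $\tau$ break $g$ when $r(g,f;\tau)>r(\pi^e,f;\tau)+\eta$ for some $f$. Each update adds more than $\eta$ to the regret against $\pi^e$, so the number of updates is bounded. By the equality in (8), the limit is at most $\epsilon_e+2\eta$.

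In both cases, let $\eta\downarrow0$ slowly. □

## B Proof of Theorem 4.2

*Proof.* Let $\mathcal B$ be the set of states at which some attack gives $g$ a one-step loss above $\epsilon$. The proof of Lemma A.1 applies to the new definition of breaking, and $\mathbb Q(s_h\in\mathcal B)\le p(g)$ for every $h$.

Set $j=\lceil\kappa^{-1}\log(n/d)\rceil$. Fix $f$ and $h$, and let $h_0=\max\{1,h-j\}$. Let $E_h$ be the event that the first visit to $\mathcal B$ at or after $h_0$ occurs at $h$. Stop at that first visit or at $h$, whichever comes earlier. At most $j$ steps precede this stopping time, and each has $K(x_{h'})\le c$.

If $h>j$, mixing gives $\mathbb Q(E_h\mid s_{h_0})\le p(g)+Md/n$ for every $s_{h_0}$, and we apply (7) conditionally on $s_{h_0}$. If $h\le j$, we apply (7) from the initial law. In both cases,

$$\mathbb P(E_h)\le\big[e^{\mu j}\,(p(g)+Md/n)\big]^{t/(1+t)}.$$

Outside $\bigcup_hE_h$, the trajectory avoids $\mathcal B$, so its replay loss is at most $\epsilon$. Sum over $h$ and use $e^{\mu j}\le e^\mu(n/d)^{\mu/\kappa}$. Then (8), Jensen's inequality and Lemma A.1 give the claim. □

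## C Proof of Theorem 5.1

*Proof of (a).* Let $m=H-\lceil\gamma H\rceil$, so that $m\ge(1-2\gamma)H\ge H/2$. For $v\in\mathcal A^m$, write $\rho(v)=\sum_h\rho(v_h)$. Let $J=1+\lfloor n'/\gamma\rfloor$, and fix an action $a^\circ$ with $\rho(a^\circ)=1$.

**The instance.** Draw independently a key $u\sim\nu_\epsilon^{\otimes m}$, a uniform index $j^*\in[J]$ and a uniform bit $\sigma$.

For $h\le m$, the state is $(h,y_h,\xi_{<h})$, where $\xi_i=a_i-y_i$ records past errors. The labels $y_h$ are independent. They are uniform on $\mathbb Z_A$ in the discrete case, and uniform on $[-W,W]^D$ in the continuous case, with $W$ chosen below. The state space also contains blank states $(h,y,\bot)$ for all $y\in\mathcal A$.

There are $J$ traps and one safe state, all absorbing. After step $m$, the chain enters trap $j^*$ if $\xi=(\xi_1,\dots,\xi_m)$ lies in

$$\mathcal B_u=\{\xi:\Lambda_u(\xi)\ge(1-\gamma)mc\},\qquad\Lambda_u(\xi)=\sum_{h=1}^m\log\frac{\nu_q(\xi_h-u_h)}{\nu_\lambda(\xi_h)}.$$

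Otherwise it enters the safe state.

Every policy in $\Pi$ plays $y$ at $(h,y,\cdot)$. After step $m$, it plays $a^\circ$ in at most one trap and $0$ everywhere else. Thus $|\Pi|=J+1$. The expert plays $\sigma a^\circ$ in trap $j^*$ and $0$ in the other traps.

The map $f_v$ sends $(h,y,\cdot)$ to $(h,y+v_h,\bot)$ and fixes all later states. Let $\mathcal F=\{f_v:\rho(v)\le H\epsilon\}$. The expert's replay loss is at most $\epsilon$, and every replay loss in $\Pi$ is at most $\epsilon+2\gamma\le1$. Neither $\Pi$ nor $\mathcal F$ depends on $(u,j^*,\sigma)$.

**Training misses the trap.** Run the learner, with the same randomness, in a reference environment where every episode ends in the safe state and every trap has label $0$. This run and its output $\pi_0$ are independent of $(u,j^*,\sigma)$.

By (2), $\mathbb E_u e^{\Lambda_u(\xi)}=1$ for each fixed $\xi$. Markov's inequality gives

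$$\Pr_u(\xi\in\mathcal B_u)\le e^{-(1-\gamma)mc}\le e^{-(1-4\gamma)C}.\tag{9}$$

So with probability at least $1-2\gamma$, no reference episode has $\xi\in\mathcal B_u$ and no reference query is made in trap $j^*$. On this event the two runs agree, and $\hat\pi=\pi_0$.

**The policy's noise is nearly independent of the key.** Deploy $\pi_0$ against $f_u$. Put $y'_h=y_h+u_h$ and $Z_h=a_h-y'_h$, so that $\xi=u+Z$. The vector $Z$ is a function of $y'$, $\pi_0$ and the policy's randomness.

In the discrete case, $y'$ is independent of $u$. In the continuous case, $(u,y')$ is within total variation $\mathbb E\|u\|_1/(2W)$ of the independent pair $(u,y)$. Choose $W$ to make this at most $\gamma$. At a cost of $\gamma$ in probability, we may therefore treat $Z$ as independent of $u$.

**Small noise leads to the trap, and large noise incurs the loss.** We claim that for every fixed $z\in\mathcal A^m$,

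$$\Pr_u\big(u+z\notin\mathcal B_u\ \text{ and }\ \rho(u+z)<(1-\gamma)m\lambda\big)\le\gamma.\tag{10}$$

Let $X=\rho(u+z)$. By (1), its mean is $\bar X=m\epsilon+\theta_\epsilon\rho(z)$. In the continuous case,

$$\operatorname{Var}X=\frac{4\epsilon\rho(z)+2m\epsilon^2}{D}\le\frac{4\epsilon\bar X}{D}.$$

In the discrete case, $X$ is a sum of independent indicators, each with mean $\epsilon$ or $1-\epsilon/(A-1)$. Hence $\operatorname{Var}X\le m\epsilon$.

We need two bounds on $c$. First, $K(0)\ge0$ gives $c\ge\beta_\lambda\theta_q\epsilon$. Second, in the discrete case, concavity of $\mathrm{Ent}$ and $\mathrm{Ent}(0)=0$ give

$$c\le(\lambda-q)\,\mathrm{Ent}(\lambda)/\lambda\le(1+b)\epsilon.$$

In that case, therefore, $H\epsilon\ge C/(1+b)\ge8\gamma^{-3}$.

*Case 1: $\rho(z)\le mq$.* Then $\bar X\le m\lambda$. By (1) and (2),

$$\Lambda_u(u+z)=mc+\beta_\lambda(X-\bar X)+(\beta_q-\theta_\epsilon\beta_\lambda)(mq-\rho(z)).$$

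The last term is nonnegative, since $\beta_q\ge\beta_\lambda>0$. In the continuous case, $\beta_\lambda^2\operatorname{Var}X\le2\beta_\lambda m\epsilon\le2mc$. In the discrete case, $\beta_\lambda\le b$ and $\theta_q\ge1/2$, so $\beta_\lambda^2\operatorname{Var}X\le2bmc$. Chebyshev's inequality gives

$$\Pr_u(u+z\notin\mathcal B_u)\le\frac{2(1+b)}{\gamma^2mc}\le\gamma.$$

*Case 2: $\rho(z)>mq$.* Then $\bar X\ge m\lambda$. Chebyshev's inequality bounds $\Pr(X<(1-\gamma)\bar X)$ by $4/(\gamma^2m)$ in the continuous case and by $1/(\gamma^2m\epsilon)$ in the discrete case. Both are at most $\gamma$. This proves (10).

**Conclusion.** We also need $f_u\in\mathcal F$. The mean of $\rho(u)$ is at most $(1-\gamma)H\epsilon$. The variance bounds with $z=0$ show that $\Pr(\rho(u)>H\epsilon)$ is at most $2/(\gamma^2H)$ in the continuous case and $1/(\gamma^2H\epsilon)$ in the discrete case. Both are at most $\gamma$.

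Thus, on an event $G$ of probability at least $1-5\gamma$, we have $\hat\pi=\pi_0$ and $f_u\in\mathcal F$, and one of the following holds:

- The first $m$ steps contribute at least $(1-\gamma)m\lambda/H\ge(1-3\gamma)\lambda$ to the average loss.
- The chain spends at least $\gamma H$ steps in trap $j^*$.

The event $G$ and the trajectory of $\pi_0$ are jointly independent of $\sigma$. Every action $a$ satisfies $\frac12(\rho(a)+\rho(a-a^\circ))\ge\frac14$. In the second case, the loss averaged over $\sigma$ is therefore at least $\gamma/4\ge\lambda$.

Averaging over the random instance gives

$$\mathbb ER(\hat\pi)\ge(1-5\gamma)(1-3\gamma)\lambda\ge(1-8\gamma)\lambda.$$

Some choice of $(u,j^*,\sigma)$ attains this bound. □

*Proof of (b).* Keep the construction, but draw $u$ uniformly from $\{\pm\sqrt{\epsilon/D}\}^{Dm}$ and set

$$\mathcal F=\{f_v:\|v_h\|^2\le\epsilon\text{ for all }h\},\qquad\mathcal B_u=\{\xi:\|\xi\|^2\le m\lambda,\ \langle u,\xi\rangle\ge(1-\gamma)m\epsilon\}.$$

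Assumption 2 now holds pointwise, and always $f_u\in\mathcal F$. It remains to check (9) and (10).

For fixed $\xi$, Hoeffding's inequality gives

$$\Pr_u(\xi\in\mathcal B_u)\le\exp\Big(-\frac{(1-\gamma)^2Dm\epsilon}{2\lambda}\Big)\le e^{-(1-4\gamma)C_0}.$$

Since $\|u\|^2=m\epsilon$, the event in (10) requires both $\|z\|^2\le4m\lambda$ and $\langle u,z\rangle<-\gamma m\epsilon$. By Chebyshev's inequality, its probability is at most $4\lambda/(\gamma^2Dm\epsilon)\le4/(\gamma^2C_0)\le\gamma$. □

## D Proof of Corollary 5.2

*Proof.* (a) Apply (3) with $t=\gamma/(1+b)$, for which $(1+t)e^{tb}\le e^\gamma$. The remainder is at most $\gamma\lambda$ once

$$\log n\ge e^\gamma C+\log d+\Big(1+\frac{1+b}\gamma\Big)\log\frac1{\gamma\lambda}.$$

The right side is $(e^\gamma+o(1))C$, and $e^\gamma<1+2\gamma$. This proves the upper bound.

For the lower bound, all hypotheses of Theorem 5.1 eventually hold. Its instance is eventually admissible, because $d\ge2$ and $n'=o(e^d)$ imply $2+n'/\gamma\le e^{d-1}$.

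(b) The target with exponent $C$ is $\lambda=\epsilon/(1-e^{-2C/(DH)})$. Use the monotonicity and concavity of $1-e^{-x}$:

- The choice $C=\log n/(1+2\gamma)$ gives $\lambda_n\le\lambda\le(1+2\gamma)\lambda_n$.
- The choice $C=\log n/(1-5\gamma)$ gives $(1-5\gamma)\lambda_n\le\lambda\le\lambda_n$.

Apply (a) to both, and let $\gamma\downarrow0$.

If $\log n=o(DH)$, then $\lambda_n\sim\epsilon DH/(2\log n)$. The upper bound already covers pointwise instances. For the lower bound, apply Theorem 5.1(b) with $\lambda=(1-5\gamma)\epsilon DH/(2\log n)$, which eventually exceeds $\epsilon$. □

## E Proof of Proposition 5.3

*Proof.* Let $N=\lceil2e^\Gamma\rceil$ and $\mathcal S_1=\mathcal S_2=\mathbb R^N$, with initial state $0$. For $i\in[N]$, the attack $f_i$ moves the initial state to $\sqrt{2\Gamma}$ times the $i$th basis vector, and fixes every other state. The first transition adds $\mathcal N(0,I)$ noise, whatever the action. Assumption 1 thus holds with $k_1=\Gamma$ and all other $k_h=0$.

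All policies play $0$ in the first two steps. From step 3 on, use the traps, safe state, policies and expert of Appendix C, with $J=1+8n'$. Draw $i^*$ uniformly from $[N]$. The chain enters trap $j^*$ if coordinate $i^*$ of $s_2$ is at least $\sqrt{2\Gamma}$, and otherwise enters the safe state. No attack changes the expert's action, so $\epsilon_e=0$.

Couple training with the reference run as before. Each reference episode meets the trap condition with probability at most $1/N+e^{-\Gamma}/2\le e^{-\Gamma}$. Some reference query hits trap $j^*$ with probability at most $1/8$. So $\hat\pi=\pi_0$ on an event of probability at least $3/4$ that does not involve $\sigma$.

Under $f_{i^*}$, the deployed policy enters the trap with probability $1/2$ and stays for at least $H/2$ steps. Its loss in each of those steps, averaged over $\sigma$, is at least $1/4$. The average of $\mathbb ER(\hat\pi)$ over instances is therefore at least $\frac34\cdot\frac12\cdot\frac12\cdot\frac14=\frac3{64}$, and some instance attains this bound. □
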